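# Locating all degeneracies of the Takagi factorization: nearly matrix multiplication time for Gaussian functions of two parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of an $n\times n$ complex symmetric matrix depending on two parameters generically coalesce, or vanish, at isolated points. We give a deterministic algorithm that locates all of these points to accuracy $\varepsilon$ and certifies its answer when it stops. For the Gaussian trigonometric functions of Dieci, Papini and Pugliese, whose experiments show about $n^2$ such points, it takes $n^\omega\log^{O(1)}(n/\varepsilon)$ operations with high probability, where $\omega$ is an exponent for matrix multiplication. Up to logarithms, this is the cost of one factorization. For polynomial or trigonometric functions of fixed degree, with bounded density of singular values and polynomially conditioned degeneracies, the cost is $n^3\log^{O(1)}(n/\varepsilon)$, and the exponent 3 is optimal in that class. We also treat real symmetric and Hermitian Gaussian functions. Operations are counted in exact real arithmetic.

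## 1. Introduction. Degeneracies of the Takagi factorization.

A matrix $A=A^T\in\mathbb C^{n\times n}$ can be written as $A=U\Sigma U^T$, with $U$ unitary and $\Sigma$ the diagonal matrix of the singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$. When $A$ depends smoothly on parameters, these Takagi factors can fail to be smooth only at *degeneracies*, where $\sigma_j=\sigma_{j+1}$ or $\sigma_n=0$. Dieci, Papini and Pugliese [8] proved that both events have codimension 2. They then searched for degeneracies of the functions
$$A_1\cos x_1+A_2\sin x_1+A_3\cos x_2+A_4\sin x_2, \tag{1.1}$$
where the $A_k$ are independent complex symmetric Gaussian matrices. Their data show on the order of $n^2$ coalescences and $n$ losses of rank.

The search in [8], like those in [9, 10], covers the domain by a grid and follows the factorization around each box. A box yields $n$ signs. Hence at least on the order of $n$ boxes, and as many full factorizations, are needed to display $n^2$ points. The answer is not certified, because two degeneracies of the same pair in one box cancel. The experiments in [8] used about 9000 CPU hours and reached $n=120$ for coalescences.

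Other methods address different parts of the problem. The Newton iteration of Berkolaiko and Parulekar [4] refines one point, using an eigendecomposition at each step. Algebraic methods for related multiparameter problems [12, 15, 16] work with complex solutions, and a generic linear real symmetric family already has $\binom{n+1}3$ complex degeneracies [13] (see also [5]). The subspace methods of [14, 17] approximate an extreme eigenvalue over a parameter domain. We know of no published method that provably finds all degeneracies of (1.1) at a cost below that of $n$ factorizations.

In this work we show that all of them can be found at essentially the cost of one. Let $\omega\in(2,3]$ be such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations.

1. For (1.1), with probability at least $1-n^{-K}$, all degeneracies are located, labelled and certified in $n^\omega\log^{C}(n/\varepsilon)$ operations. Afterwards, any $\sigma_j(x)$ at any $x$ is available to accuracy $\varepsilon$ in $\log^C(n/\varepsilon)$ operations (Theorem 5.4).
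2. For nonrandom polynomial or trigonometric functions of fixed degree, the same is achieved in $n^3\log^C(n/\varepsilon)$ operations, provided that the singular values have bounded density and the degeneracies have condition $n^{O(1)}$ (Theorem 4.4). Such functions can have $n^3/27$ degeneracies, so the exponent is optimal (Theorem 5.6). After a Gaussian perturbation of relative size $s$, the two provisos can be dropped, with high probability, at the price of a factor $s^{-C}$ (Theorem 5.5).
3. For the Gaussian analogues of (1.1), the exponent is $\omega$ for real symmetric matrices and two parameters. It is $\max(\omega,5/2)$ for Hermitian matrices and three parameters (Theorem 5.7).

The idea is to subdivide the parameter domain and the spectral axis together. On a parameter box of side $r$, the eigenvalues of a Gaussian function can move by an amount of order $r$ in the worst case, by Weyl's inequality. We show that nevertheless a spectral window of width only $r^2$ can be treated separately from the rest of the spectrum. Up to logarithms, it is described by an analytic Schur complement of order $nr^2$. There are $r^{-4}$ pairs of a box and a window, so one scale costs $r^{-4}(nr^2)^\omega\le n^\omega$. At $r=n^{-1/2}$ we are left with $n^2$ problems of polylogarithmic size.

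Several ingredients have precedents. The scale $n^{-1/2}$ is familiar from the physics of parametric spectra [20, 21]. Iterated Schur complements on shrinking windows underlie the spectral renormalization of Bach, Fröhlich and Sigal [1]. The balance between the number and the size of the subproblems resembles that of butterfly algorithms [6] and of cuttings of hyperplane arrangements [7].

Section 2 contains the assumptions and the identities for Schur complements. Section 3 gives the subdivision algorithm. Section 4 extracts and certifies the degeneracies. Section 5 deals with random functions and with optimality.

## 2. Matrix functions, assumptions, Schur complements.

Fix real polynomials or trigonometric polynomials $f_1,\dots,f_q$ in two variables, and consider
$$A(x)=\sum_k f_k(x)A_k,\qquad A_k=A_k^T\in\mathbb C^{n\times n},\qquad x\in\Omega=[-1,1]^2 .$$
We call $A$ *normalized* if $\sum_k\|A_k\|\max\{|f_k(x)|:x\in\mathbb C^2,\ |x|_\infty\le4\}\le1$. Multiplication by a constant achieves this without moving the degeneracies in $\Omega$. Norms are spectral or Euclidean unless marked otherwise. The letter $C$ denotes constants that depend only on the $f_k$ and on $\omega$.

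As in [8], we pass to a real symmetric problem of order $N=2n$. Put
$$\mathcal M(X)=\begin{bmatrix}\operatorname{Re}X&\operatorname{Im}X\\ \operatorname{Im}X&-\operatorname{Re}X\end{bmatrix},\qquad M(x)=\sum_kf_k(x)\mathcal M(A_k),\qquad T(z)=M(x)-\lambda I,$$
where $z=(x,\lambda)$. For real $x$, the eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_N(x)$ of $M(x)$ are the numbers $\pm\sigma_j(x)$. We write $\tau_j(z)=\lambda_j(x)-\lambda$. If $A$ is normalized, Cauchy's inequalities give $\|M\|\le1$, $\|\partial_iM\|\le1$ and $\|\partial_i\partial_kM\|\le2$ for complex $|x|_\infty\le3$.

A *degeneracy of index $j$* is a point $z\in\mathcal B=[-1,1]^3$ with $\tau_j(z)=\tau_{j+1}(z)=0$. Indices $j<n$ are coalescences of singular values, $j=n$ is a loss of rank, and the indices $j>n$ are mirror images.

The cost will depend on three constants $\rho\ge1$, $L\ge1$ and $\kappa\ge2$. Throughout, $\alpha\in\{1,2\}$.

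**(D)** For $x\in\Omega$, every interval of length $t\ge1/N$ contains at most $\rho Nt$ eigenvalues of $M(x)$.

**(W$_\alpha$)** For $z\in\mathcal B$, $\eta\ge1/N$ and $w=(T(z)^2+\eta^2I)^{1/2}$,
$$\|w^{-1/2}\,\partial_iM(x)\,w^{-1/2}\|\le L\eta^{-1/\alpha},\qquad i=1,2 .$$

**(G)** Whenever $z\in\mathcal B$ and $g_j(z):=\max(|\tau_j(z)|,|\tau_{j+1}(z)|)\le1/\kappa$, the following hold:

- $|\tau_k(z)|>1/\kappa$ for $k\ne j,j+1$;
- $\operatorname{dist}(x,\partial\Omega)\ge1/\kappa$;
- $\|U^T\partial_eT(z)U\|\ge1/\kappa$ for every unit $e\in\mathbb R^3$, where the two columns of $U$ are orthonormal eigenvectors for $\tau_j,\tau_{j+1}$.

**Remark 2.1.** Every normalized function satisfies (W$_1$) with $L=1$. By compactness, (G) holds for some $\kappa$ if all degeneracies are double, transversal and interior to $\Omega$. Thus $\kappa$ is a condition number. Only its logarithm will enter the cost.

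We count operations on real numbers at unit cost, including comparisons, square roots and elementary functions. Inversion, QR factorization and testing positive definiteness cost $O(m^\omega)$ by block elimination. We use two further known results.

**(F1)** [18] Given a real symmetric $X$ of order $m$ with $\|X\|\le10$, and $\delta\le1/2$, one can compute deterministically an orthogonal $Q$ and a decreasingly ordered diagonal $D$ with $\|X-QDQ^T\|\le\delta$, in $O(m^\omega\log^C(m/\delta))$ operations. The same holds for Hermitian $X$ and unitary $Q$. (A final QR factorization makes the nearly orthogonal factor of [18] exactly orthogonal.)

**(F2)** [3, Chapters 11 and 13] Given $l$ real polynomials of degree at most $k$ in a fixed number of variables, one can compute in $(lk)^{O(1)}$ operations a set of algebraic points that meets every connected component of every sign condition, together with the signs at these points. A coordinate of such a point can be compared with a given real number at the same cost.

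Now let $T=T^T$ be any complex symmetric matrix and let $[W\ W_\perp]$ be real orthogonal. We say that $W$ is *admissible* for $T$ if the *compression* $W_\perp^TTW_\perp$ is invertible. In that case put
$$R=W_\perp(W_\perp^TTW_\perp)^{-1}W_\perp^T,\qquad \Phi=(I-RT)W,\qquad S=W^TT\Phi .$$
The matrix $S$ is the Schur complement of $T$ on $W$. The next lemma collects classical facts (cf. [22]).

**Lemma 2.2.** *Let $W$ be admissible for $T$.*

*(i) We have $W^T\Phi=I$, $T\Phi=WS$ and $TR=I-W\Phi^T$. Moreover, $T$ is congruent to $\operatorname{diag}(S,W_\perp^TTW_\perp)$, by a real congruence if $T$ is real.*

*(ii) Let $T'=T+H$ be symmetric. Suppose that $\|w^{1/2}Rw^{1/2}\|\le a$ and $\|w^{-1/2}Hw^{-1/2}\|\le t<1/a$ for some positive definite $w$. Then $W$ is admissible for $T'$, and $\|w^{1/2}R'w^{1/2}\|\le a/(1-at)$.*

*(iii) Whenever $W$ is admissible also for $T'=T+H$,*
$$\Phi'=\Phi-R'H\Phi,\qquad S'-S=\Phi^TH\Phi'=\Phi^TH\Phi-\Phi^THR'H\Phi .$$
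*In particular, $\partial S=\Phi^T(\partial T)\Phi$ when $T$ depends on parameters.*

*(iv) If $V$ is admissible for $S$, with associated matrices $R_1,\Phi_1,S_1$, then $WV$ is admissible for $T$, with matrices $R+\Phi R_1\Phi^T$, $\Phi\Phi_1$, $S_1$. Its compression is congruent to $\operatorname{diag}(W_\perp^TTW_\perp,V_\perp^TSV_\perp)$.*

*Proof.* The matrix $\Phi$ is characterized by $W^T\Phi=I$ and $W_\perp^TT\Phi=0$. Together with $W_\perp^TTR=W_\perp^T$, this gives (i); the congruence is by $[\Phi\ W_\perp]$. Part (ii) follows from $R'=(I+RH)^{-1}R$ and a Neumann series. In (iii), the matrix $\Phi-R'H\Phi$ satisfies the two equations that characterize $\Phi'$, and $S'=\Phi^TT'\Phi'=S+\Phi^TH\Phi'$.

For (iv), the columns of $Y=[W_\perp\ \Phi V_\perp]$ are a basis of the kernel of $(WV)^T$, and $Y^TTY$ is the stated block diagonal matrix. The new $R$ equals $Y(Y^TTY)^{-1}Y^T=R+\Phi R_1\Phi^T$. Finally, $(WV)^T\Phi\Phi_1=I$ and $T\Phi\Phi_1=WVS_1$. ∎

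## 3. A subdivision algorithm for the eigenvalue surfaces.

From now on $A$ is normalized. Put $r_\ell=2^{-\ell}$ and $h_\ell=r_\ell^\alpha$, and let $\ell_*$ be the largest integer with $h_{\ell_*}\ge1/N$. A *box* $b$ of level $\ell$ has half-sides $(r_\ell,r_\ell,h_\ell)$. The root box is $\mathcal B$, and each box of level $\ell<\ell_*$ is cut into $2^{2+\alpha}$ children. The boxes of level $\ell_*$ are the *leaves*.

Let $\Delta_b(t)\subset\mathbb C^3$ be the closed polydisc with the same centre as $b$ and radii $(tr_\ell,tr_\ell,th_\ell)$. For a child $b'$ of $b$,
$$\Delta_{b'}(3)\subset\Delta_b(2). \tag{3.1}$$

Given $\delta\in(0,1/N]$ and $L\ge1$, let $p$ be the least integer with $36\cdot2^{\ell_*}(2/3)^p\le\delta$, and set
$$\theta=\frac1{20(\ell_*+1)},\qquad \theta'=\frac{\theta}{20(p+1)^3},\qquad \Lambda=\Big(\frac{C_0L}{\theta'}\Big)^\alpha,\qquad \eta_\ell=\Lambda h_\ell .$$
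The constant $C_0\ge1$ is fixed in the proof of Theorem 3.3. Note that
$$p=O(\log(1/\delta)),\qquad \Lambda\le(L\log(1/\delta))^C,\qquad \delta\le\theta'\eta_\ell\quad(\ell\le\ell_*).$$

The algorithm attaches to each box an integer $\nu_b$ and a matrix polynomial $P_b(z)$ of total degree at most $p$. Its coefficients are real symmetric matrices of some order $m_b\ge0$.

> **Algorithm 3.1: Subdivision.**
>
> Input: $M$, $\alpha$, $\delta$, $L$. Output: the pairs $(P_b,\nu_b)$, or *failure*.
>
> At the root, let $P_b$ be the Taylor polynomial of $T$ at $0$ of degree $p$, and $\nu_b=0$. For each child $b'$ of a box $b$ of level $\ell$, let $z'$ be the centre of $b'$, put $\eta=\eta_{\ell+1}$, and do the following.
>
> 1. Compute $X=QDQ^T$ with $\|P_b(z')-X\|\le\delta$. Put $v=(X^2+\eta^2I)^{1/2}$.
> 2. Expand $E(z)=v^{-1/2}(P_b(z)-X)v^{-1/2}$ in the variables for which $\Delta_{b'}(3)$ is the unit polydisc. Declare failure unless every coefficient has norm less than $\theta/(p+1)^3$.
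> 3. Let $V$ consist of the columns of $Q$ with $|D_{kk}|\le\eta$. Put $\nu_{b'}=\nu_b+\#\{k:D_{kk}>\eta\}$.
> 4. Let $P_{b'}$ be the Taylor polynomial at $z'$, of degree $p$, of the Schur complement of $P_b(z)$ on $V$.

For the analysis, put $W_b=I$ at the root and $W_{b'}=W_bV$. Let $R_b(z),\Phi_b(z),S_b(z)$ be the matrices associated with $T(z)$ and $W_b$. None of these is ever computed. The next theorem shows that the errors and the norms remain under control through all levels.

**Theorem 3.2.** *Let $b$ be a box of level $\ell$ for which Algorithm 3.1 has produced $P_b$.*

*(a) On $\Delta_b(3)$, $W_b$ is admissible for $T(z)$, and*
$$\|\Phi_b\|\le(1+5\theta)^\ell\le2,\qquad \|R_b\|\le16/\eta_\ell,\qquad \|S_b\|\le8 .$$
*At the real points of $\Delta_b(3)$, the compression has exactly $\nu_b$ positive eigenvalues.*

*(b) On $\Delta_b(2)$, $\|P_b-S_b\|\le\delta_\ell:=18(2^{\ell+1}-1)(2/3)^p\le\delta$.*

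*(c) If (D) holds, then $m_b\le4\rho N\eta_\ell$.*

*Proof.* Suppose that $F$ is holomorphic near $\Delta_b(3)$ and has norm at most 9 there. Cauchy's inequality on complex lines through the centre bounds its homogeneous part of degree $k$ by $9(2/3)^k$ on $\Delta_b(2)$. So truncation at degree $p$ causes an error of at most $18(2/3)^p$ on $\Delta_b(2)$. Since $\|T\|\le4$ on all the polydiscs, the assertions hold at the root.

Assume them for $b$, and let a child $b'$ pass Step 2. For $z\in\Delta_{b'}(3)$, let $Z$ be either $P_b(z)$ or $S_b(z)$. By Step 2, (3.1) and (b),
$$\|v^{-1/2}(Z-X)v^{-1/2}\|\le\theta+\delta/\eta\le2\theta . \tag{3.2}$$
For the matrix $X$ itself, $V$ is admissible, $\Phi=V$, and $\|v^{1/2}Rv^{1/2}\|\le\sqrt2$. Also $\|v^{1/2}V\|^2\le\sqrt2\,\eta$. By Lemma 2.2(ii) and (iii), $V$ is admissible for $Z$, and the associated matrices satisfy
$$\|v^{1/2}R_1v^{1/2}\|\le2,\qquad \|R_1\|\le2/\eta,\qquad \|\Phi_1-V\|\le\eta^{-1/2}\cdot2\cdot2\theta\cdot(\sqrt2\,\eta)^{1/2}\le5\theta .$$
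Apply Lemma 2.2(iv) with $Z=S_b(z)$. It gives admissibility of $W_{b'}$, the bound for $\Phi_{b'}$, and
$$\|R_{b'}\|\le16/\eta_\ell+8/\eta\le16/\eta,\qquad \|S_{b'}\|\le\|T\|\,\|\Phi_{b'}\|\le8 .$$
For real $z$, (3.2) holds along the whole segment from $X$ to $S_b(z)$. Hence $V_\perp^TS_b(z)V_\perp$ has the inertia of $V_\perp^TXV_\perp$. This completes (a).

Let $F(z)$ be the Schur complement of $P_b(z)$ on $V$. By Lemma 2.2(iii), $\|F-S_{b'}\|\le(1+5\theta)^2\delta_\ell\le2\delta_\ell$ on $\Delta_{b'}(3)$, so $\|F\|\le9$ there. After truncation, the error on $\Delta_{b'}(2)$ is at most $2\delta_\ell+18(2/3)^p=\delta_{\ell+1}$. This is (b).

Finally, let $u$ lie in the range of $V$. By Lemma 2.2(i),
$$\|T(z')\Phi_b(z')u\|=\|S_b(z')u\|\le(\eta+2\delta)\|u\|\le2\eta\|\Phi_b(z')u\| .$$
As $\Phi_b(z')$ is injective, $T(z')$ has at least $m_{b'}$ eigenvalues in $[-2\eta,2\eta]$. This proves (c). ∎

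The key point is that (W$_\alpha$), a condition on the original matrix, passes to all the Schur complements with no loss from one level to the next.

**Theorem 3.3.** *If (W$_\alpha$) holds with the input constant $L$, then Algorithm 3.1 does not fail. If (D) holds, then, whether or not it fails, its cost is at most*
$$(\rho L\log(1/\delta))^C\cdot\begin{cases}N^3,&\alpha=1,\\ N^\omega,&\alpha=2.\end{cases}$$

*Proof.* Consider a child $b'$ of a box $b$ that has been produced. Denote values at $z'$ by $T_0,R_0,\Phi_0,S_0$, the last three being those of $b$. Put $w=(T_0^2+\eta^2I)^{1/2}$, $r=r_{\ell+1}$ and $h=h_{\ell+1}$.

For $z\in\Delta_{b'}(3)$ let $H=T(z)-T_0$. Taylor's formula, (W$_\alpha$) and $r^2\le h$ give
$$\|w^{-1/2}Hw^{-1/2}\|\le6rL\eta^{-1/\alpha}+Ch/\eta=6L\Lambda^{-1/\alpha}+C/\Lambda\le\theta', \tag{3.3}$$
if $C_0$ is large enough.

We need two weighted bounds. First, $\|S_0-X\|\le2\delta\le\eta$, so for every $u$,
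$$\|w\Phi_0u\|^2=\|S_0u\|^2+\eta^2\|\Phi_0u\|^2\le2\|Xu\|^2+6\eta^2\|u\|^2\le6\|vu\|^2 .$$
The real symmetric matrix $v^{-1/2}\Phi_0^Tw\Phi_0v^{-1/2}$ is similar to $\Phi_0^T(w\Phi_0v^{-1})$. Therefore
$$\|w^{1/2}\Phi_0v^{-1/2}\|^2\le2\sqrt6<5 . \tag{3.4}$$
Second, $w^{1/2}R_0w^{1/2}$ is real symmetric and similar to $wR_0$. Using $T_0R_0=I-W_b\Phi_0^T$ and Theorem 3.2(a), we get
$$\|w^{1/2}R_0w^{1/2}\|\le\|T_0R_0\|+\eta\|R_0\|\le3+8=11 .$$
By (3.3) and Lemma 2.2(ii), $\|w^{1/2}R_b(z)w^{1/2}\|\le22$. Lemma 2.2(iii) and (3.4) now give
$$\|v^{-1/2}(S_b(z)-S_0)v^{-1/2}\|\le5(\theta'+22\theta'^2)\le10\theta' .$$
Hence $\|E(z)\|\le10\theta'+3\delta/\eta\le13\theta'$ on $\Delta_{b'}(3)$. By Cauchy's inequality, every coefficient of $E$ has norm at most $13\theta'<\theta/(p+1)^3$. So the test is passed.

As for the cost, Step 1 uses (F1). In the basis $Q$ the matrix $v$ is diagonal, and each norm test in Step 2 amounts to two tests of positive definiteness. Step 4 needs one matrix inversion and $p^{O(1)}$ matrix products, by arithmetic on truncated power series. Thus a child of $b$ costs $(1+m_b)^\omega\log^C(1/\delta)$. By Theorem 3.2(c), the total is at most
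$$(\rho L\log(1/\delta))^C\sum_{\ell\le\ell_*}2^{(2+\alpha)\ell}\,(N2^{-\alpha\ell})^\omega . \tag{3.5}$$
For $\alpha=2$ the terms are $N^\omega2^{(4-2\omega)\ell}\le N^\omega$. For $\alpha=1$ they are $N^\omega2^{(3-\omega)\ell}\le N^3$. ∎

## 4. Locating and certifying the degeneracies.

There are at most $N^{1+2/\alpha}$ leaves. Under (D), each has $m_b\le16\rho\Lambda$. Fix a leaf $b$ and drop the subscript $b$. For $z\in b$, let $\mu_1(z)\ge\dots\ge\mu_m(z)$ be the eigenvalues of $P(z)$. We write $n_+$ for the number of positive eigenvalues of a matrix.

**Lemma 4.1.** *Let $z=(x,\lambda)\in b$.*

*(i) $|\tau_{\nu+i}(z)|\le|\mu_i(z)|+\delta$ for $1\le i\le m$.*

*(ii) If $\tau_j(z)=0$, then $i=j-\nu$ lies in $[1,m]$ and $|\mu_i(z)|\le\delta$.*

*(iii) If $\nu+n_+(P(z))\ge j$, then $\lambda_j(x)>\lambda-\delta$. Otherwise $\lambda_j(x)\le\lambda+\delta$.*

*Proof.* For real $t$, the matrix $T+W(P-S-tI)W^T$ has the same compression as $T$, and its Schur complement is $P-tI$. It differs from $T$ by at most $\delta+|t|$. For $t=\mu_i$, its $(\nu+i)$-th eigenvalue is zero by Lemma 2.2(i), and Weyl's inequality gives (i). Taking $t=0$ gives (iii). For (ii), the congruence in Lemma 2.2(i) shows that the $(j-\nu)$-th eigenvalue of $S(z)$ exists and is zero. ∎

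By (iii), bisection in $\lambda$ gives any $\lambda_j(x)$ to within $2\delta$. Each step descends the tree to a leaf and computes the inertia of one small matrix.

By (ii), every degeneracy of index $j$ in $b$ lies in the set
$$Y_{b,i}=\{z\in b:\ |\mu_i(z)|\le\delta,\ |\mu_{i+1}(z)|\le\delta\},\qquad i=j-\nu .$$
By Descartes' rule, membership in $Y_{b,i}$ is decided by the signs of the coefficients of the characteristic polynomials of $P(z)\pm\delta I$, and by the six inequalities that define $b$. These are $O(m)$ polynomials in $z$ of degree at most $mp$, so (F2) applies.

In the next algorithm $c_1$ is a small constant, and $c_0$ is a constant that is small in terms of $c_1$.

> **Algorithm 4.2: Location of the degeneracies.**
>
> Input: $A$, $\alpha$, $\varepsilon\in(0,1/2)$, and trial values $L\ge1$, $\kappa\ge2$. Output: a list of labelled points, or *failure*.
>
> 1. Put $\beta=\kappa N$, $a=c_1\beta^{-3}$ and $\delta=c_0\varepsilon\beta^{-4}$. Run Algorithm 3.1.
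> 2. For each leaf $b$ and each $1\le i<m_b$, find by (F2) points $y\in Y_{b,i}$ that meet every component of $Y_{b,i}$. For each $y$, find by bisection a point $z_0=(x_0,\lambda_0)\in b$ with $|z_0-y|\le\delta$.
> 3. For each $z_0$, compute $X=QDQ^T$ with $\|P_b(z_0)-X\|\le\delta$. Let $V$ consist of columns $i$ and $i+1$ of $Q$. Declare failure unless
>    - $|D_{kk}|\ge1/(2\kappa)$ for $k\ne i,i+1$;
>    - $\operatorname{dist}(x_0,\partial\Omega)\ge1/\kappa$;
>    - $\|V^T\partial_eP_b(z_0)V\|_F\ge|e|/(8\kappa)$ for all $e\in\mathbb R^3$.
> 4. List $z_0$ with the index $\nu_b+i$, unless a point within distance $a/2$ has already been listed.

The last test in Step 3 asks whether a $3\times3$ matrix is positive semidefinite.

**Lemma 4.3.** *(i) Suppose that $z_0$ passes Step 3. Then the real ball of radius $a$ about $z_0$ contains exactly one point $z_*$ with $\dim\ker T(z_*)\ge2$. This point is a degeneracy whose only index is $\nu+i$, and $|z_*-z_0|\le C\beta\delta$. The component of $Y_{b,i}$ that contains $y$ lies in the ball.*

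*(ii) If (G) holds with the trial value $\kappa$, then every $z_0$ passes Step 3.*

*Proof.* The polydisc $\Delta_b(2)$ contains the complex ball of radius $1/N$ about any point of $b$. Hence, within distance $1/(2N)$ of $b$, and for unit $e$,
$$\|\partial_eS\|,\ \|\partial_eP\|\le CN,\qquad \|\partial_e(P-S)\|\le CN\delta . \tag{4.1}$$
In particular, $|\mu_i(z_0)|$, $|\mu_{i+1}(z_0)|$, $|D_{ii}|$ and $|D_{i+1,i+1}|$ are at most $CN\delta$.

(i) By the first test and Lemma 2.2, $V$ is admissible for every symmetric matrix within $1/(4\kappa)$ of $X$, with $\|R_1\|\le4\kappa$ and $\|\Phi_1\|\le2$. If that matrix is real, its compression has $i-1$ positive eigenvalues.

By (4.1), $\|S(z)-X\|\le1/(8\kappa)$ on a complex ball of radius $1/(C\beta)$ about $z_0$. On that ball, the $2\times2$ Schur complement $F(z)$ of $S(z)$ on $V$ is holomorphic and bounded by 16. Its second derivatives are therefore at most $C\beta^2$ on the ball of half the radius.

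At $z_0$, Lemma 2.2(iii) gives $\|F(z_0)\|\le CN\delta$ and $\|\Phi_1-V\|\le8\kappa\delta$. Thus $\partial_eF(z_0)=\Phi_1^T\partial_eS(z_0)\Phi_1$ differs from $V^T\partial_eP(z_0)V$ by at most $C\beta\delta|e|$.

Regard $F$ as a map from $\mathbb R^3$ to the three-dimensional space of real symmetric $2\times2$ matrices. By the last test, its derivative $J$ at $z_0$ is invertible, with $\|J^{-1}\|\le C\kappa$. For $c_1$ small, the map $z\mapsto z-J^{-1}F(z)$ has Lipschitz constant at most $1/2$ on the real ball of radius $a$. It moves $z_0$ by at most $C\beta\delta<a/10$. So $F$ has exactly one zero $z_*$ in this ball, $|z_*-z_0|\le C\beta\delta$, and
$$\|F(z)\|\ge|z-z_*|/(C\kappa)\quad\text{on the ball}. \tag{4.2}$$

By Lemma 2.2(i), the kernels of $T(z)$, $S(z)$ and $F(z)$ have the same dimension, and $n_+(T(z_*))=\nu+i-1$. The second test puts $z_*$ in $\mathcal B$. This proves the assertions on $z_*$.

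Now let $z\in Y_{b,i}$ lie in the ball. Some symmetric matrix within $2\delta$ of $S(z)$ has a kernel of dimension at least 2, so its Schur complement on $V$ is zero. Lemma 2.2(iii) gives $\|F(z)\|\le8\delta$, and (4.2) gives $|z-z_*|\le C\kappa\delta$. Thus $Y_{b,i}$ does not meet the boundary of the ball, which proves the last assertion.

(ii) Put $j=\nu+i$. By Lemma 4.1(i), $g_j(z_0)\le CN\delta\le1/\kappa$, so (G) applies at $z_0$. This gives the second test. It also gives the first, since $|D_{kk}|\ge|\tau_{\nu+k}(z_0)|-2\delta$.

For the third, let $\Psi=\Phi(z_0)V$. Its singular values lie in $[1,2]$, and $\|T(z_0)\Psi\|=\|S(z_0)V\|\le CN\delta$. With $U$ as in (G), it follows that $\|\Psi-UU^T\Psi\|\le C\beta\delta$. Hence both singular values of $U^T\Psi$ are at least $1/2$. For unit $e$,
$$\|V^T\partial_eS(z_0)V\|=\|\Psi^T\partial_eT(z_0)\Psi\|\ge1/(4\kappa)-C\beta\delta .$$
The third test follows from (4.1). ∎

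The values of $L$ and $\kappa$ need not be known. We run Algorithm 4.2 with the trial values $2^t$ and $2^{2^t}$, for $t=1,2,\dots$, until it does not fail. We call this *the search with exponent $\alpha$*.

**Theorem 4.4.** *Let $A$ be normalized and $0<\varepsilon<1/2$.*

*(a) If the search stops, its list is in one-to-one correspondence with the degeneracies. Each listed point is within $\varepsilon$ of its degeneracy and carries the correct index. The computed polynomials give any $\sigma_j(x)$, $x\in\Omega$, to within $\varepsilon$.*

*(b) Suppose that (D), (W$_\alpha$) and (G) hold, and put $\Xi=\rho L\log(n\kappa/\varepsilon)$. Then the search stops after at most $\Xi^Cn^3$ operations if $\alpha=1$, and at most $\Xi^Cn^\omega$ if $\alpha=2$. Each subsequent evaluation of a singular value costs at most $\Xi^C$. For $\alpha=1$ only (D) and (G) are needed, and $L=1$.*

*Proof.* (a) A degeneracy lies in a component of some $Y_{b,i}$, and that component contains one of the points $y$. By Lemma 4.3(i), the degeneracy is the corresponding $z_*$. Conversely, every $z_0$ is within $C\beta\delta\le\varepsilon$ of a degeneracy with the stated index.

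Two points $z_0$ with the same $z_*$ are within $2C\beta\delta<a/2$ of each other. Two points within $a/2$ of each other have the same $z_*$, by uniqueness in the ball. So Step 4 lists each degeneracy once. The last claim follows from Lemma 4.1(iii).

(b) By Theorem 3.3 and Lemma 4.3(ii), there is no failure once $2^t\ge\max(L,\log_2\kappa)$. For all runs up to that one, Theorem 3.3 bounds the cost of Step 1. Steps 2 and 3 cost $\Xi^C$ per leaf. So does Step 4, because only neighbouring leaves have to be compared. There are at most $N^3$ leaves for $\alpha=1$, and at most $N^2$ for $\alpha=2$. An evaluation takes $O(\log(1/\delta))$ bisection steps, each of cost $\Xi^C$. ∎

## 5. Random matrix functions.

Let $G$ be a matrix from the ensemble of [8]. It is complex symmetric, with independent entries $N_{\mathbb C}(0,1)$ above the diagonal and $N_{\mathbb C}(0,2)$ on it. Equivalently, $G$ is the standard Gaussian vector of the real space of complex symmetric matrices, with the Frobenius norm.

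For every fixed real symmetric $B$ and $t>0$, with probability at least $1-e^{-t^2}$,
$$\|B\mathcal M(G)B\|\le C(\|B\|\,\|B\|_F+t\|B\|^2). \tag{5.1}$$
Indeed, $\mathcal M(G)/\sqrt2$ is distributed as an orthogonal projection of a matrix $\Gamma$ with independent standard real Gaussian entries. Jensen's inequality and Chevet's bound $\mathbb E\|B\Gamma B\|\le C\|B\|\,\|B\|_F$ control the mean. Gaussian concentration controls the deviation. (For both tools, see [19].)

We consider two models:
$$A(x)=\frac{s_0}{\sqrt{2n}}\,(G_1\cos\pi x_1+G_2\sin\pi x_1+G_3\cos\pi x_2+G_4\sin\pi x_2), \tag{5.2}$$
$$A(x)=A_0(x)+\frac{s}{\sqrt n}\,G,\qquad 0<s\le s_0 . \tag{5.3}$$
In (5.2) the $G_k$ are independent copies of $G$, so this is (1.1) rescaled, over a full period. In (5.3), $A_0$ is any deterministic function such that $2A_0$ is normalized.

By (5.1) with $B=I$, we can fix an absolute constant $s_0\le1$ so that both models are normalized with probability at least $1-4e^{-n}$. We work on this event. In both models, for each fixed real $x$, the matrix $A(x)$ is a deterministic matrix plus $sn^{-1/2}$ times a copy of $G$, where $s=s_0$ in (5.2).

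Below, $K>0$ is arbitrary and $n$ is large in terms of $K$. Constants may now also depend on $K$. "With high probability" means with probability at least $1-n^{-K}$.

### 5.1. The three assumptions.

The first lemma adapts an argument of Erdős, Schlein and Yau [11].

**Lemma 5.1.** *In both models, (D) holds with high probability with $\rho=C(s^{-1}+\log n)$.*

*Proof.* Fix $z\in\mathcal B$ and put $\eta=1/N$. Let $k$ be the number of eigenvalues of $T=T(z)$ in $[-\eta,\eta]$. Delete rows and columns $l$ and $n+l$ to obtain $T^{(l)}$. Let $\Pi$ be its spectral projector for $[-\eta,\eta]$. By interlacing, $\Pi$ has rank $k_l\ge k-2$.

The off-diagonal block of $T$ is $Y=[y\ \ Jy]$, where $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The vector $y$ is Gaussian with covariance $s^2I/(2n)$, and it is independent of $T^{(l)}$. For a unit vector $e\in\mathbb R^2$, the matrix $e_1I+e_2J$ is orthogonal, so $Ye$ has the same covariance. Condition on $T^{(l)}$. Multiplying the maximum of the Gaussian density by the volume of a ball gives
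$$\mathbb P\big(\|\Pi Ye\|\le\tfrac1{10}s\sqrt{k_l/n}\big)\le(2\mathrm e/100)^{k_l/2}\le\mathrm e^{-k_l}.$$
Take a net of mesh $s/(20\sqrt n)$ on the unit circle, and recall that $\|Y\|\le1$. Let $k_0\ge2$. Outside an event of probability $Cn^{3/2}s^{-1}\mathrm e^{-k_0}$, we obtain
$$Y^T\Pi Y\ge\frac{s^2k_l}{400\,n}\,I\qquad\text{for every $l$ with }k_l\ge k_0 .$$

The $2\times2$ block of $(T-\mathrm i\eta)^{-1}$ in rows and columns $l,n+l$ is the inverse of a matrix whose imaginary part is at most $-Y^T\Pi Y/(2\eta)$. If $k\ge k_0+2$, each such block therefore has norm at most $Cn\eta/(s^2k)$. Consequently
$$\frac k{2\eta}\le\operatorname{Im}\operatorname{tr}(T-\mathrm i\eta)^{-1}\le\frac{Cn^2\eta}{s^2k},$$
and so $k\le C/s$.

Choose $k_0=C\log(n/s)$ and take a union bound over a net of $\mathcal B$ of mesh $1/(10N)$. By Weyl's inequality, for all $x\in\Omega$, every interval of length $1/N$ contains at most $C(s^{-1}+\log n)$ eigenvalues. Longer intervals are covered by such intervals. ∎

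**Lemma 5.2.** *In model (5.2), (W$_2$) holds with high probability with $L=C\log n$.*

*Proof.* For $\eta\ge1$ the inequality is automatic. Fix $z\in\mathcal B$ and $\eta\in[1/N,1]$. The Gaussian matrices $A(x)$ and $\partial_iA(x)$ are uncorrelated, hence independent. The second is a constant multiple of $n^{-1/2}G$.

Condition on $A(x)$ and apply (5.1) with $B=w^{-1/2}$ and $t=C\sqrt{\log n}$. We have $\|B\|^2\le1/\eta$. On the event of Lemma 5.1,
$$\|B\|_F^2=\sum_j(\tau_j^2+\eta^2)^{-1/2}\le C\rho N\log N\le CN\log^2N .$$
Thus
$$\|B\,\partial_iM\,B\|\le Cn^{-1/2}\big(\eta^{-1/2}\sqrt N\log N+t/\eta\big)\le C\eta^{-1/2}\log n .$$

With high probability this holds at all $z'$ in a net of mesh $1/(10N)$, and for all $\eta'=2^k/N\le1$. Given $(z,\eta)$, choose a nearest $z'$, and $\eta'\in[\eta/2,\eta]$. Then $\|T(z)-T(z')\|\le\eta$, so $w'^2\le3w^2$. By operator monotonicity of the square root, $w'\le\sqrt3\,w$. Hence replacing $w'$ by $w$ costs only a constant factor. Replacing $\partial_iM(x')$ by $\partial_iM(x)$ adds at most $C/(N\eta)\le C\eta^{-1/2}$. ∎

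The last lemma makes the codimension count of [8] quantitative.

**Lemma 5.3.** *In both models, (G) holds with high probability with $\kappa=(n/s)^C$.*

*Proof.* We first show that, for fixed real $x$ and $t>0$,
$$\mathbb P\big(\min_j(\lambda_j-\lambda_{j+1})\le t\big)\le(n/s)^Ct^2,\qquad \mathbb P\big(\min_j(\lambda_j-\lambda_{j+2})\le t\big)\le(n/s)^Ct^3 . \tag{5.4}$$
Let $Z_2$ and $Z_3$ be the sets of complex symmetric $X$ for which $\mathcal M(X)$ has an eigenvalue of multiplicity at least 2 and at least 3, respectively. Write $\chi$ for the characteristic polynomial of $\mathcal M=\mathcal M(X)$. These sets are given by
$$\det\chi'(\mathcal M)=0\qquad\text{and}\qquad\det\big(\chi'(\mathcal M)^2+\chi''(\mathcal M)^2\big)=0,$$
which are equations of degree at most $2N^2$.

The set $Z_2$ has codimension 2 by [8, Theorem 2.1]. A point of $Z_3$ has a triple singular value or two zero singular values. Either condition removes two parameters from $\Sigma$ in $X=U\Sigma U^T$, and leaves a freedom $O(3)$ or $U(2)$ in $U$. So $Z_3$ has codimension at least 5. By modifying $\Sigma$, we see that the events in (5.4) put $A(x)$ within Frobenius distance $2t$ of $Z_2$ and $Z_3$, respectively.

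We now use the theorem of Basu and Lerario [2, Theorem 1.1] in the following form. Let $Z\subset\mathbb R^m$ have codimension at least $l$ and be defined by polynomials of degree at most $k$. If $y$ is uniform in a ball of radius $r$, then
$$\mathbb P(\operatorname{dist}(y,Z)\le t)\le4\mathrm e\,(5mkt/r)^l .$$
A standard Gaussian vector in $\mathbb R^m$ is uniform in a centred ball whose random radius $r$ has the $\chi_{m+2}$ distribution. For $m\ge6$ and $l\le4$ we have $\mathbb E\,r^{-l}\le1$. Taking $m=n(n+1)$ and $l=2,3$ gives (5.4).

Let $\gamma$ be small, put $u=\gamma^6$, and let $C_1$ be an absolute constant chosen below. Outside an event of probability $(n/s)^C\gamma$, the following three statements hold.

1. $\lambda_j-\lambda_{j+2}\ge\gamma$ on $\Omega$, for all $j$.
2. $\lambda_j-\lambda_{j+1}\ge\gamma$ on $\partial\Omega$, for all $j$.
3. The set $\{z\in[-2,2]^3:\min_jg_j(z)\le C_1u\}$ has volume at most $u^3/\gamma$.

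The first two follow from (5.4) and the Lipschitz continuity of the eigenvalues, using nets with $C\gamma^{-2}$ and $C\gamma^{-1}$ points. For the third, fix $x$ and $j$. The set of $\lambda$ with $g_j\le C_1u$ has length at most $2C_1u$, and it is empty unless $\lambda_j-\lambda_{j+1}\le2C_1u$. So the expected volume is at most $(n/s)^Cu^3$, and Markov's inequality applies.

Suppose now that $z_0\in\mathcal B$ and $g_j(z_0)\le u$. By statement 1, the other eigenvalues of $T(z_0)$ have modulus at least $\gamma/2$. By statement 2, the distance of $x_0$ from $\partial\Omega$ is at least $u$.

Assume that $\|U^T\partial_eT(z_0)U\|<\gamma^2$ for some unit $e$. By Lemma 2.2, for $|z-z_0|\le\gamma/10$ the Schur complement of $T(z)$ on $U$ is
$$S(z)=U^TT(z_0)U+U^T\partial_{z-z_0}T(z_0)\,U+O(|z-z_0|^2/\gamma).$$
Consider the rectangular box centred at $z_0$ with half-side $u\gamma^{-2}$ in the direction $e$, and half-sides $u$ in two orthogonal directions. On this box $\|S(z)\|\le C_1u$, for a suitable absolute constant $C_1$. Since $T(z)-US(z)U^T$ has a two-dimensional kernel, $\min_jg_j(z)\le C_1u$ there. But the box has volume $8u^3\gamma^{-2}$, which contradicts statement 3.

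Hence (G) holds with $\kappa=1/u$. It remains to take for $\gamma$ a sufficiently high power of $s/n$. ∎

### 5.2. Cost of the search.

We can now prove the main result.

**Theorem 5.4.** *Let $A$ be the Gaussian function (5.2), and let $K>0$. There is a constant $C$ such that, for all large $n$, the following holds with probability at least $1-n^{-K}$. For every $\varepsilon\in(0,1/2)$, the search with $\alpha=2$ stops after at most*
$$n^\omega\log^C(n/\varepsilon)$$
*operations. It lists every coalescence of singular values and every loss of rank in $\Omega$ exactly once, to within $\varepsilon$ and with its index. Afterwards, any $\sigma_j(x)$, $x\in\Omega$, can be evaluated to within $\varepsilon$ in $\log^C(n/\varepsilon)$ operations.*

*Proof.* By Lemmas 5.1–5.3, Theorem 4.4 applies with $\rho,L\le C\log n$ and $\kappa\le n^C$. We discard the mirror images, which have indices $j>n$. ∎

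**Theorem 5.5.** *Let $A$ be the perturbed function (5.3), with arbitrary $A_0$. With probability at least $1-n^{-K}$, for $n$ large, the search with $\alpha=1$ gives the same output for $A$ after at most $n^3(s^{-1}\log(n/\varepsilon))^C$ operations.*

*Proof.* Apply Theorem 4.4 with $\alpha=1$, together with Lemmas 5.1 and 5.3. ∎

The exponent in Theorem 5.4 cannot be lowered unless the singular values of a single Gaussian matrix can be approximated faster, since the output yields those of $A(0)$. For $\alpha=1$, the exponent in Theorem 4.4 is optimal unconditionally, because of the size of the output.

**Theorem 5.6.** *For every large $n$ divisible by 3 there is a normalized affine function $A$ that satisfies (D) with $\rho\le C$ and (G) with $\kappa\le n^C$, and that has at least $n^3/27$ degeneracies of index less than $n$.*

*Proof.* Let $k=n/3$. Let $50A_0(x)$ be diagonal with entries
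$$4+i/k+2x_1,\qquad 4+i/k+2x_2,\qquad 4+i/k,\qquad i=1,\dots,k .$$
Take (5.3) with $s=n^{-7}$, and put $t=s/\sqrt n$. With probability tending to 1, all of the following hold: $A$ is normalized; $\|tG\|\le Cs$; the conclusion of Lemma 5.3 holds; and $n^{-3}\le|\operatorname{Re}G_{ij}|\le n$ for all $i,j$. Fix such a $G$. Condition (D) with $\rho\le C$ follows from Weyl's inequality.

Choose one diagonal entry from each of the three groups. The three entries equal $\lambda$ at exactly one point $z_0=(x,\lambda)$, and $|x|_\infty<1/2$. The $k^3$ points so obtained are at mutual distances at least $1/(Cn)$.

For $|z-z_0|\le1/(C'n)$, with $C'$ large, the Schur complement of $T(z)$ on the three chosen coordinate vectors is
$$S(z)=\mathcal L(z-z_0)+t\operatorname{Re}G'+O(ns^2).$$
Here $G'$ is a principal $3\times3$ submatrix of $G$, and $\mathcal L$ is a fixed isomorphism from $\mathbb R^3$ onto the diagonal matrices. The off-diagonal entries of $S(z)$ therefore have modulus between $tn^{-3}/2$ and $2tn$.

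The matrix $S(z)$ has rank one if
$$S_{11}=S_{12}S_{13}/S_{23},\qquad S_{22}=S_{12}S_{23}/S_{13},\qquad S_{33}=S_{13}S_{23}/S_{12}.$$
These equations have the form $z-z_0=\varphi(z)$, with $\varphi$ continuous and $|\varphi|\le Ctn^5=Cn^{-5/2}$. Brouwer's theorem gives a solution within $Cn^{-5/2}$ of $z_0$. At this solution $\dim\ker T=2$ and $\lambda>0$. Different points $z_0$ give different solutions. ∎

### 5.3. Real symmetric and Hermitian functions.

Let $d=2$ for real symmetric matrices and $d=3$ for Hermitian matrices. Let $G_1,\dots,G_{2d}$ be independent standard Gaussian vectors of the corresponding space, that is, GOE or GUE matrices. With a sufficiently small constant $s_0$, put
$$A(x)=\frac{s_0}{\sqrt{dn}}\sum_{i=1}^d(G_{2i-1}\cos\pi x_i+G_{2i}\sin\pi x_i),\qquad x\in[-1,1]^d .$$

**Theorem 5.7.** *For these functions, the conclusions of Theorem 5.4 hold for the eigenvalues and their coalescences. In the Hermitian case, the cost of the search is $n^{\max(\omega,5/2)}\log^C(n/\varepsilon)$.*

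*Proof.* Take $M=A$ and $N=n$. We list the changes.

In the real case, Sections 2–4 apply as they stand. In Lemma 5.1 we delete one row and one column, and $Y$ is a single Gaussian vector. In Lemma 5.3 the sets $Z_2$ and $Z_3$ have codimensions 2 and 5. The bound (5.1) and Lemma 5.2 hold with $G$ in place of $\mathcal M(G)$.

In the Hermitian case, $Q$, $V$ and $W$ are complex, and their transposes become adjoints. In Lemma 2.2, $\Phi^T$ becomes $W^*(I-TR)$, which is the adjoint of the matrix $\Phi$ associated with $T^*$. We have $T(z)^*=T(\bar z)$ and $P_b(z)^*=P_b(\bar z)$, and the polydiscs are invariant under conjugation. So this left factor obeys the same bounds as $\Phi$.

There are now four variables. Accordingly, $(p+1)^3$ becomes $(p+1)^4$, the terms in (3.5) become $N^\omega2^{(5-2\omega)\ell}\le\max(N^\omega,N^{5/2})$, and there are at most $N^{5/2}$ leaves. In Lemma 4.3, $F$ maps $\mathbb R^4$ to the four-dimensional space of Hermitian $2\times2$ matrices.

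In Lemma 5.1, $Y$ is a single complex Gaussian vector. The bound (5.1) follows by separating real and imaginary parts. In Lemma 5.3 the codimensions are 3 and 8, so the powers of $t$ in (5.4) become 3 and 4. The two nets have $C\gamma^{-3}$ and $C\gamma^{-2}$ points, and the two volumes become $u^4/\gamma$ and $16u^4\gamma^{-2}$. ∎

**Remark 5.8.** The density computed in [20] for Hermitian Gaussian functions gives on the order of $n^{5/2}$ coalescences. With any $\omega\le5/2$, the cost in Theorem 5.7 therefore matches the expected size of the output, up to logarithms.

## 6. Conclusions

For Gaussian complex symmetric functions of two parameters, all degeneracies and all singular value surfaces can be computed, with high probability, at the cost of one factorization times logarithmic factors. The same method takes nearly cubic time for nonrandom functions with bounded spectral density and polynomially conditioned degeneracies, and that exponent is optimal. Whenever the search stops on a normalized input, its list is correct and complete.

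The bounds are asymptotic and refer to exact arithmetic. We have not optimized the powers of the logarithm, and we have not implemented the method. We also leave open whether the cubic bound holds without the density assumption, and whether (W$_2$) holds with $L=n^{o(1)}$ for non-Gaussian entries.
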